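\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}

\begin{document}

\title{A sharp transfer theorem from Poisson processes to samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Girard and Jacob~\cite{GJ} carried a central limit theorem for a boundary
estimator from Poisson processes to samples by a monotone sandwich. We study
this passage for a general statistic. If the statistic leaves hidden a fraction
$1-p$ of the variance of the number of points, then its law under a sample is
approximated in total variation by an explicit signed mixture of its Poisson
laws. Poisson probabilities known to accuracy $\varepsilon$ determine sample
probabilities to accuracy $\varepsilon^{1-p}$, and this exponent is optimal.
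Asymptotic normality and complete asymptotic expansions transfer without
monotonicity, moment conditions or hypotheses at complex intensities. The
results cover every function of the extreme values in $O(n)$ cells. They also
cover every translation invariant statistic that decomposes over distant
clusters, unless it reveals the sample size modulo an integer, in which case
the transfer fails.
\end{abstract}

\section{Introduction and main results}

Geffroy~\cite{G64} considered the recovery of a set
\[
D=\{(x,y):0\le x\le1,\ 0\le y\le f(x)\}
\]
from $n$ independent uniform points. Here $f$ is bounded and measurable, with
$\inf f>0$. Cut $D$ into $k_n$ vertical cells of equal width, and let $U_{n,r}$
be the largest ordinate observed in cell $r$, or $0$ if the cell is empty.
Girard and Jacob~\cite{ESAIM} proved that a kernel average of the $U_{n,r}$ is
asymptotically normal when the points form a Poisson process. In~\cite{GJ} they
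reached the sample by enclosing it between two Poisson processes, as
in~\cite{GGJ}, and suggested that this device could serve more widely. We take
up the general question behind their note: when, and how accurately, do the
Poisson laws of a statistic determine its law under a sample?

Let $Z_1,Z_2,\dots$ be independent with law $\mu$ on a standard Borel space
$E$, and let $N_s$ be an independent Poisson variable with mean $s$. Put
\[
\Sigma_n=\{Z_1,\dots,Z_n\},\qquad \Pi_s=\Sigma_{N_s},\qquad
s_n(t)=ne^{t/\sqrt n}.
\]
A statistic is a measurable function $T(\eta)$ of a finite configuration
$\eta$, and $|\eta|$ is the number of points, counted with multiplicity.

Some assumption is needed, since $(-1)^{|\eta|}$ has Poisson mean $e^{-2s}$ and
sample mean $\pm1$. Three general methods are in use. Sandwiching requires
monotonicity~\cite{GJ,Joh,Ner,Jan}. The method of Kesten and Lee~\cite{KL} and
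Penrose and Yukich~\cite{PY} gives central limit theorems under stabilization
and moment conditions. Analytic de-Poissonization~\cite{JS} reaches all orders,
but needs estimates at complex intensities, which can be hard to
verify~\cite{Bor}. The real-variable version of Zacharovas~\cite{Zac} has
remainders involving higher differences of the unknown sequence.

Monotonicity alone cannot transfer an expansion. To see this, take
$\theta=n^{-1/2}\log n$ and
\[
T_n(\eta)=\frac{j+\theta^{-1}\cos(\theta(j-n))}{4n},\qquad j=\min(|\eta|,3n).
\]
This statistic is bounded and increasing. Since
$|\EE e^{i\theta N_s}|=e^{-s(1-\cos\theta)}$, its Poisson mean for
$n/2\le s\le2n$ is $s/(4n)$, with an error smaller than every power of $n$. Its
sample mean is $1/4+1/(4\sqrt n\log n)$.

Both examples read the number of points. Our hypothesis limits the ability to
do so. Let $0<p<1$ and $\delta\ge0$.

\begin{quote}
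{\bf Condition $H_n(p,\delta)$.} For each $s\in[n/2,2n]$, the process $\Pi_s$
can be constructed together with a $\sigma$-field $\mathcal G$ such that
$T(\Pi_s)$ is $\mathcal G$-measurable and, outside a $\mathcal G$-event of
probability at most $\delta$, the law of $N_s$ given $\mathcal G$ is that of a
finite sum of independent Bernoulli and Poisson variables with total variance
at least $(1-p)s$.
\end{quote}
Degenerate summands are allowed. A sequence $(T_n)$ satisfies $(H_p)$ if $T_n$
satisfies $H_n(p,\delta_n)$ with $\delta_n=O(n^{-a})$ for every $a$.

For $L\ge1$, put $b=\sqrt{2pL}$, $y_0=\sqrt{2L}$ and
\[
R(w)=e^{-w^2/L}\,\frac{\sin bw}{\pi w},\qquad
\omega_n(y)=\frac{n!\,e^n}{2\pi n^{n+1/2}}
\exp\left\{n(e^{iy/\sqrt n}-1)-iy\sqrt n\right\}.
\]
Define the weight
\[
\kappa(t)=\int_{-y_0}^{y_0}R(t-iy)\,\omega_n(y)\,dy,\qquad t\in\RR.
\]
It is real, and it depends only on $n$, $p$ and $L$. The main result is as
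follows.

\begin{Theo}\label{main}
There are positive constants $c,C,n_0$, depending only on $p$, with the
following properties. Let $n\ge n_0$, $1\le L\le n^{1/4}$ and
$\varepsilon=e^{-L}$.

(i) We have $\int|\kappa|\le C\varepsilon^{-p}$. If $T$ satisfies
$H_n(p,\delta)$ with $\delta\le\varepsilon^{1/p}/\sqrt n$, then for every
measurable $\varphi$ with $|\varphi|\le1$,
\[
\left|\EE\varphi(T(\Sigma_n))-\int_{-L}^{L}
\EE\varphi(T(\Pi_{s_n(t)}))\,\kappa(t)\,dt\right|\le C\varepsilon^{1-p}.
\]

(ii) If $\mu$ has no atoms, there are a statistic $T$ satisfying $H_n(p,0)$ and
a real function $\varphi$ with $|\varphi|\le1$ such that
\[
\sup_{s>0}|\EE\varphi(T(\Pi_s))|\le\varepsilon,\qquad
|\EE\varphi(T(\Sigma_n))|\ge cL^{-1/4}\varepsilon^{1-p}.
\]
\end{Theo}

By (i), Poisson means known within $\varepsilon$ give the sample mean within
$2C\varepsilon^{1-p}$. By (ii), applied to $\varphi$ and $-\varphi$, no rule has
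a better exponent, even if it is nonlinear and uses all intensities. The result
is analogous to the H\"older stability of the backward heat equation under an
a priori bound~\cite{John}.

The loss in the exponent does not affect limit laws or complete expansions. Let
$\Phi$ be the standard normal distribution function. Define polynomials $Q_l$
by the expansion
\[
\omega_n(y)\sim\Phi'(y)\sum_{l\ge0}Q_l(y)n^{-l/2},
\]
so that $Q_0=1$ and $Q_1=-iy^3/6$.

\begin{Theo}\label{limits}
Let $(T_n)$ satisfy $(H_p)$.

(i) Suppose that $T_n$ is real and that, for every $t\in\RR$, there are
constants $a_n(t)$ and $\sigma_n(t)>0$ such that
$(T_n(\Pi_{s_n(t)})-a_n(t))/\sigma_n(t)\Rightarrow{\mathcal N}(0,1)$. Put
$\tau_n=(a_n(1)-a_n(0))/\sigma_n(0)$. Then $\limsup\tau_n^2\le p$ and
\begin{equation}\label{clt}
\frac{T_n(\Sigma_n)-a_n(0)}{\sigma_n(0)\sqrt{1-\tau_n^2}}
\Rightarrow{\mathcal N}(0,1).
\end{equation}
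The limit (\ref{clt}) also holds without $(H_p)$ if $T_n$ is increasing and
$\limsup\tau_n^2<1$.

(ii) Let $|\varphi_n|\le1$, and let $1/(2\gamma)$ be a positive integer.
Suppose that there are functions $g_j$ such that, for every $m$, uniformly for
$|t|\le\log^2n$,
\[
\EE\varphi_n(T_n(\Pi_{s_n(t)}))=\sum_{j<m}g_j(t)n^{-j\gamma}
+O(n^{-m\gamma+o(1)}).
\]
Then there are constants $c_j$ such that, for every $m$,
\[
\EE\varphi_n(T_n(\Sigma_n))=\sum_{j<m}c_jn^{-j\gamma}+O(n^{-m\gamma}).
\]
If the $g_j$ are entire and
$|g_j(t+iy)|\le C_j(1+|t|+|y|)^{C_j}e^{py^2/2}$, then
\begin{equation}\label{coef}
c_j=\sum_{j'\gamma+l/2=j\gamma}\int_\RR g_{j'}(iy)Q_l(y)\Phi'(y)\,dy.
\end{equation}
These conclusions are uniform over any family of test functions for which the
hypotheses are uniform.
\end{Theo}

For example, suppose that $\PP(T_n(\Pi_{s_n(t)})\le x)$ has an Edgeworth
expansion as in (ii), uniformly in $x$, with $g_0=\Phi(x-\tau t)$ and
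$g_j=P_j(x,t)\Phi'(x-\tau t)$ for polynomials $P_j$. Part (i) gives
$\tau^2\le p$, so the growth bound holds uniformly in $x$. The Gaussian
integrals (\ref{coef}) then give a complete Edgeworth expansion for the sample,
with leading term $\Phi(x/\sqrt{1-\tau^2})$.

These are transfer results, so the Poisson asymptotics must be supplied. The
other input, $(H_p)$, holds for two large families. The first contains boundary
estimators. Let $B(\eta)\subset E$ be such that $\{(\eta,z):z\in B(\eta)\}$ is
measurable. We say that $T$ \emph{ignores} $B$ if $B(\eta')=B(\eta)$ and
$T(\eta')=T(\eta)$ whenever $\eta'$ and $\eta$ have the same points outside
$B(\eta)$.

\begin{Theo}\label{boundary}
If $T$ ignores $B$, then it satisfies $H_n(p,\delta)$ with
\[
\delta=\sup_{n/2\le s\le2n}\PP\{\mu(B(\Pi_s))<1-p\}.
\]
Moreover, the total variation distance between its two laws satisfies
\begin{equation}\label{tv}
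d_{TV}(T(\Sigma_n),T(\Pi_n))\le\PP\{Z_{n+1}\notin B(\Sigma_n)\}.
\end{equation}
For the vector $(U_{n,r})_{r\le k_n}$, this distance is at most $k_n/(n+1)$,
and $(H_p)$ holds for some $p<1$ whenever $k_n=O(n)$.
\end{Theo}

Thus the passage from~\cite{ESAIM} to the theorem of~\cite{GJ} needs only
$k_n=o(n)$. It works equally for signed kernels, bandwidths selected from the
extreme values, and any norm of the error. For a convex hull, take $B$ to be
the hull without its vertices. If $\mu$ has no atoms, the bound (\ref{tv}) is
then the expected proportion of vertices among $n+1$ points, by Efron's
exchangeability argument~\cite{Efr}. For a fixed set $B$, (\ref{tv}) is
classical~\cite[Section~1.4]{Rei}.

The second family consists of geometric statistics to which the whole sample
contributes. Suppose that $\mu$ has a density on $\RR^d$ lying between two
positive constants on some cube. Let $T$ be translation invariant, with values
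in a standard Borel space, and put $T_n(\eta)=T(n^{1/d}\eta)$. We use three
notions.
\begin{itemize}
\item $T$ is \emph{decomposable} if, for some $\rho$, the value
$T(\eta\cup\eta')$ is determined by $T(\eta)$ and $T(\eta')$ whenever all
distances between $\eta$ and $\eta'$ exceed $\rho$.
\item $T$ \emph{counts} if there are an integer $q\ge2$ and a measurable $\chi$
such that $\chi(T(\eta))\equiv|\eta|\pmod q$ for Lebesgue almost every
configuration of each size.
\item A real $T$ is \emph{strongly stabilizing}~\cite{PY} if, for a unit-rate
Poisson process $\mathcal P$, there is almost surely a ball $V$ centred at $0$
such that
\[
T((\mathcal P\cap V)\cup A\cup\{0\})-T((\mathcal P\cap V)\cup A)
\]
has the same value $\Delta(0)$ for all finite $A$ outside $V$. The cost
$\Delta(x)$ of adding $x$ is defined by translation.
\end{itemize}

\begin{Theo}\label{geometric}
(i) For a decomposable $T$, the sequence $(T_n)$ satisfies $(H_p)$ for some
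$p<1$ if and only if $T$ does not count. If $T$ counts, there are
$|\varphi_n|\le1$ such that $\EE\varphi_n(T_n(\Sigma_n))=1$, while
$\EE\varphi_n(T_n(\Pi_s))$ is exponentially small in $n$ for $s\ge n/2$.

(ii) Let $T$ be strongly stabilizing, and let $X$ be uniform on the unit cube
and independent of $\mathcal P$. Suppose that, with positive probability, the
law of $\Delta(X)$ given $\mathcal P$ has an atom at $0$ or a nonzero
absolutely continuous part. Then $(T_n)$ satisfies $(H_p)$ for some $p<1$.
\end{Theo}

Part (i) applies, at any density, to the number of edges or components of a
geometric graph, its independence and chromatic numbers, the size of its
largest component, and the Betti numbers of a union of balls. None of these
counts, since one point and two points give the same value with positive
probability. For $d\ge2$, part (ii) applies to the lengths of the minimal
spanning tree and of the nearest neighbour graph. They are strongly
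stabilizing~\cite{KL,PY}, and a point added in a hole surrounded by a dense
ring costs its distance to the nearest point.

\section{Proofs}

In Lemmas~\ref{fourier}--\ref{norm} and in the proof of Theorem~\ref{main},
positive constants $c,C$ depend only on $p$. Test functions may be complex. We
begin with Fourier inversion in the number of points, a classical tool for
conditional laws~\cite{Hol}.

\begin{Lemma}\label{fourier}
Let $T$ satisfy $H_n(p,\delta)$ and let $|\varphi|\le1$. The function
$G(t)=\EE\varphi(T(\Pi_{s_n(t)}))$ extends to an entire function. If
$s=s_n(t)\in[n/2,2n]$ and $\theta=y/\sqrt n$, then
\begin{equation}\label{growth}
|G(t+iy)|\le e^{ps(1-\cos\theta)}+\delta e^{s(1-\cos\theta)}.
\end{equation}
Moreover,
\begin{equation}\label{inversion}
\EE\varphi(T(\Sigma_n))=\int_{-\pi\sqrt n}^{\pi\sqrt n}G(iy)\omega_n(y)\,dy,
\end{equation}
and the integrand satisfies
\begin{equation}\label{dominate}
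|G(iy)\omega_n(y)|\le C\left(e^{-(1-p)n(1-\cos\theta)}+\delta\right).
\end{equation}
\end{Lemma}

\begin{proof}
The extension is
\begin{equation}\label{series}
G(w)=e^{-z}\sum_{j\ge0}\EE\varphi(T(\Sigma_j))\frac{z^j}{j!},
\qquad z=ne^{w/\sqrt n}.
\end{equation}
Taking $z=se^{i\theta}$ gives
\[
G(t+iy)=e^{s(1-e^{i\theta})}\,\EE[\varphi(T(\Pi_s))e^{i\theta N_s}].
\]
The characteristic function of a Poisson variable with variance $v$ has modulus
$e^{-v(1-\cos\theta)}$. For a Bernoulli variable with variance $v$, the modulus
is $(1-2v(1-\cos\theta))^{1/2}$, which is no larger. Conditioning on
$\mathcal G$ therefore gives
\[
|\EE[\varphi(T(\Pi_s))e^{i\theta N_s}]|\le e^{-(1-p)s(1-\cos\theta)}+\delta.
\]
This proves (\ref{growth}). At $t=0$ we have
\[
G(iy)\omega_n(y)=
\frac{\EE[\varphi(T(\Pi_n))e^{i\theta(N_n-n)}]}{2\pi\sqrt n\,\PP(N_n=n)}.
\]
Integration selects the event $N_n=n$ and gives (\ref{inversion}). Stirling's
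formula gives (\ref{dominate}).
\end{proof}

The next lemma recovers $G(iy)$ from real values of $G$. The use of a sinc
kernel with a Gaussian multiplier comes from sampling theory~\cite{SS}. Put
$v_0=\sqrt{2L/p}$, so that $v_0>y_0$ and $b=pv_0$.

\begin{Lemma}\label{contour}
Let $G$ be entire, with $|G(t+iv)|\le Me^{pv^2/2}$ for $|t|\le L$ and
$|v|\le v_0$. Then, for $|y|\le y_0$,
\[
\left|G(iy)-\int_{-L}^LG(t)R(t-iy)\,dt\right|\le CMe^{-L+b|y|}.
\]
\end{Lemma}

\begin{proof}
By continuity we may assume $y\ne0$. With $w=z-iy$, write
\[
G(z)R(w)=G(z)\frac{e^{-w^2/L+ibw}}{2\pi iw}
-G(z)\frac{e^{-w^2/L-ibw}}{2\pi iw}.
\]
Close the segment $[-L,L]$ around the upper half of the rectangle for the first
term, and around the lower half for the second. Exactly one contour encloses
the pole $iy$. In either case, with its sign and orientation, it contributes
$G(iy)$.

At a point $z=t+iv$ of the added sides, $(v-y)^2/L\le8/p$. The relevant term is
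thus bounded by
\[
CMe^{b|y|}\,\frac{e^{-t^2/L}}{|w|}\,e^{pv^2/2-b|v|}.
\]
The last factor is at most $1$, and equals $e^{-L}$ when $|v|=v_0$. On the
horizontal sides, $|w|\ge v_0-y_0\ge c\sqrt L$ and
$\int e^{-t^2/L}dt\le\sqrt{\pi L}$. On the vertical sides,
$e^{-t^2/L}=e^{-L}$, $|w|\ge L$, and the length is $v_0\le CL$. Each side
therefore contributes at most $CMe^{-L+b|y|}$.
\end{proof}

We also need the size of the weights in this formula.

\begin{Lemma}\label{norm}
We have
$\displaystyle\int_{-y_0}^{y_0}\int_\RR|R(t-iy)|\,e^{-y^2/2}\,dt\,dy\le Ce^{pL}$.
\end{Lemma}

\begin{proof}
For $w=t-iy$, $|\sin bw|\le e^{b|y|}\min(1,b|w|)$. Hence, for $|y|\le y_0$,
\[
\int_\RR|R(t-iy)|\,dt\le Ce^{b|y|}\sqrt L\,\min(|y|^{-1},b).
\]
The range $|y|\ge b/2$ contributes at most
$C\int e^{b|y|-y^2/2}dy\le Ce^{b^2/2}$. The range $|y|<b/2$ contributes at most
$Cb^3e^{3b^2/8}\le Ce^{b^2/2}$. Finally, $b^2/2=pL$.
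\end{proof}

The two remaining tools produce hidden points. The first is a form of the
Markov property of stopping sets; see~\cite[Theorem~3.2]{LM}. We include the
short proof.

\begin{Lemma}\label{markov}
Let $T$ ignore $B$, and let $\xi$ be the part of $\Pi_s$ outside $B(\Pi_s)$.
Then $T(\Pi_s)=T(\xi)$ and $B(\Pi_s)=B(\xi)$. Given $\xi$, the variable
$N_s-|\xi|$ is Poisson with mean $s\mu(B(\xi))$.
\end{Lemma}

\begin{proof}
The first assertions follow from the definition. For $I\subset\{1,\dots,m\}$,
put $Z_I=\{Z_l:l\in I\}$. Again by the definition, $I$ indexes the points of
$\Sigma_m$ outside $B(\Sigma_m)$ exactly when $Z_l\notin B(Z_I)$ for $l\in I$
and $Z_l\in B(Z_I)$ for $l\notin I$. Thus the joint law of $N_s=m$ and
$\xi=\{z_1,\dots,z_j\}$ is
\[
\frac{e^{-s}s^j}{j!}\,{\bf1}\{\xi\cap B(\xi)=\varnothing\}\,
\frac{(s\mu(B(\xi)))^{m-j}}{(m-j)!}\,\mu(dz_1)\cdots\mu(dz_j).
\]
Its dependence on $m$ proves the claim.
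\end{proof}

For geometric statistics, we hide a fair coin in each of many disjoint cubes.
This combines the extraction of a Bernoulli part~\cite{McD} with the use of
isolated boxes in~\cite{AB,PP}. A \emph{switch} for $T$ is a pair
$(\alpha,\beta)$ of random configurations in a fixed cube $Q$ with two
properties. Each marginal law is absolutely continuous with respect to the
unit-rate Poisson law on $Q$. Almost surely, $|\beta|=|\alpha|+1$ and
\[
T(\alpha\cup A)=T(\beta\cup A)\quad\mbox{for all finite $A$ outside $Q$}.
\]

\begin{Prop}\label{switch}
In the setting of Theorem~\ref{geometric}, if $T$ has a switch, then $(T_n)$
satisfies $(H_p)$ for some $p<1$, with $\delta_n$ exponentially small.
\end{Prop}

\begin{proof}
Condition the pair on the event that its sizes, and the two marginal densities
evaluated at $\alpha$ and $\beta$, are below a large constant. The result is a
switch with bounded sizes and bounded marginal densities.

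Let $n$ be large and $s\in[n/2,2n]$. For some $a>0$, there are at least $an$
disjoint translates of $Q$ on which the intensity of $n^{1/d}\Pi_s$ lies
between fixed positive constants. On each of them, the law of the process
dominates $a'$ times the sum of the translated laws of $\alpha$ and $\beta$.
Here $0<a'<1/2$ does not depend on $n$, $s$ or the cube.

We may therefore generate the process independently in each cube as follows.
With probability $2a'$, draw $(\alpha,\beta)$ and select one of the two by a
fair coin. Otherwise draw from the residual law. Let $\mathcal G$ contain all
the randomness except the coins, including the process outside the cubes.

Changing one coin does not change $T$, so $T$ is $\mathcal G$-measurable. Given
$\mathcal G$, the number of points is a nonnegative integer plus a binomial
variable with parameters $J$ and $1/2$, where $J$ is the number of coins. By
Chernoff's bound, $J\ge aa'n$ except with exponentially small probability. The
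conditional variance is then $J/4\ge aa's/8$.
\end{proof}

We now prove the four theorems.

\paragraph{Proof of Theorem~\ref{main}.}
(i) Choose $n_0$ so that $s_n(t)\in[n/2,2n]$ for $|t|\le L$ and
$\theta_0:=y_0/\sqrt n\le\pi/2$. For $|y|\le y_0$,
\[
n(1-\cos(y/\sqrt n))\ge y^2/2-y^4/(24n)\ge y^2/2-1.
\]
Hence $|\omega_n(y)|\le Ce^{-y^2/2}$ on this range, and Lemma~\ref{norm} gives
the bound on $\int|\kappa|$.

Let $G$ be as in Lemma~\ref{fourier}. For $\theta_0\le\theta\le\pi$,
\[
\cos\theta_0-\cos\theta
=2\sin\frac{\theta+\theta_0}2\sin\frac{\theta-\theta_0}2
\ge c(\theta-\theta_0)^2.
\]
So $n(1-\cos(y/\sqrt n))\ge L-1+c(|y|-y_0)^2$ for $y_0\le|y|\le\pi\sqrt n$. By
(\ref{dominate}), this range contributes at most
$C(e^{-(1-p)L}+\delta\sqrt n)\le C\varepsilon^{1-p}$ to (\ref{inversion}).

For $|t|\le L$ and $|v|\le v_0$, the condition $L^2\le\sqrt n$ gives
\[
s_n(t)(1-\cos(v/\sqrt n))\le(1+2L/\sqrt n)v^2/2\le v^2/2+2/p.
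\]
Also $\delta e^{v^2/2}\le\delta e^{L/p}\le1$. Thus (\ref{growth}) yields
$|G(t+iv)|\le Ce^{pv^2/2}$, and Lemma~\ref{contour} applies. In the remaining
part of (\ref{inversion}), replace $G(iy)$ by $\int_{-L}^LG(t)R(t-iy)dt$. The
result is $\int_{-L}^LG\kappa$, and the error is at most
\[
C\int_\RR e^{-L+b|y|-y^2/2}\,dy\le Ce^{-L+b^2/2}=C\varepsilon^{1-p}.
\]

(ii) Let $T$ be the number of points in a fixed set of measure $p$. It
satisfies $H_n(p,0)$ with $\mathcal G=\sigma(T(\Pi_s))$. With $\mathsf H_m$ the
Hermite polynomials, put
\[
h_j(x)=\sum_{l=0}^j\frac{j!}{(j-l)!}\frac{(-4x)^l}{(2l)!}
=\frac{\mathsf H_{2j}(\sqrt x)}{\mathsf H_{2j}(0)}.
\]
The factorial moments of the Poisson and binomial laws give
\begin{equation}\label{hermite}
\EE h_{T(\Pi_s)}(x)=\cos(2\sqrt{psx}),\qquad
\EE h_{T(\Sigma_n)}(x)=h_n(px).
\end{equation}
The function $u_j(r)=e^{-r^2/2}h_j(r^2)$ solves $u_j''+V_ju_j=0$, where
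$V_j(r)=4j+1-r^2$, with $u_j(0)=1$ and $u_j'(0)=0$. Differentiation shows that,
on $[0,\sqrt{4j+1})$,
\begin{equation}\label{energy}
u_j^2+(u_j')^2/V_j\ \mbox{ is nondecreasing},\qquad
V_ju_j^2+(u_j')^2\ \mbox{ is nonincreasing}.
\end{equation}

For large $n$, $V_n>n$ on $[b,b+2\pi/\sqrt n]$. By Sturm comparison, $u_n$ has
two zeros there, and hence a critical point $r_*$. By (\ref{energy}),
$|u_n(r_*)|\ge1$. Put $x=r_*^2/p$, so that $2L\le x\le2L+C$, and let
$\varphi_0(j)=u_j(\sqrt x)$. By (\ref{hermite}), all Poisson means of
$\varphi_0(T)$ have modulus at most $e^{-x/2}\le\varepsilon$, whereas
\[
|\EE\varphi_0(T(\Sigma_n))|=e^{-(1-p)x/2}|u_n(r_*)|\ge c\varepsilon^{1-p}.
\]

It remains to bound $\varphi_0$. If $4j+1\ge2x$, (\ref{energy}) gives
$\varphi_0(j)^2\le2$. Otherwise we use Cram\'er's inequality
$|\mathsf H_m(r)|e^{-r^2/2}\le1.09(2^mm!)^{1/2}$ \cite[22.14.17]{AS}. Since
$|\mathsf H_{2j}(0)|=(2j)!/j!$, it gives
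$|\varphi_0(j)|\le C(j+1)^{1/4}\le CL^{1/4}$. Take
$\varphi=\varphi_0/(CL^{1/4})$ with $C\ge2$ large enough. \qed

\paragraph{Proof of Theorem~\ref{limits}.}
(i) Normalize $T_n$ so that $a_n(0)=0$ and $\sigma_n(0)=1$, and put
$W_n=(N_n-n)/\sqrt n$. Every subsequence has a further subsequence along which
$(T_n(\Pi_n),W_n)\Rightarrow(S,W)$, with standard normal marginals. It suffices
to argue along such a subsequence.

For real $u$, let $G_{n,u}$ be the function (\ref{series}) for
$\varphi(x)=e^{iux}$. The exponential moments of $W_n$ are bounded in $n$, so
for every complex $w$,
\[
G_{n,u}(w)=\EE\exp\left\{iuT_n(\Pi_n)+\frac{wN_n}{\sqrt n}
-n(e^{w/\sqrt n}-1)\right\}
\longrightarrow G_u(w):=\EE e^{iuS+wW-w^2/2}.
\]
For real $t$, it follows that $T_n(\Pi_{s_n(t)})$ converges to the law of $S$
tilted by $e^{tW-t^2/2}$. This law is nondegenerate. Its mean and variance are
the values at $t$ of the entire functions
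\[
a(w)=\EE[Se^{wW-w^2/2}],\qquad v(w)=\EE[S^2e^{wW-w^2/2}]-a(w)^2.
\]
By convergence of types, the law is normal and $a_n(t)\to a(t)$. Hence
$G_u(w)=\exp\{iua(w)-u^2v(w)/2\}$ for real $w$, and so for all $w$.

Passing to the limit in (\ref{growth}), we obtain
\[
-u\,{\rm Im}\,a(w)-\frac{u^2}2\,{\rm Re}\,v(w)\le\frac p2({\rm Im}\,w)^2,
\qquad u\in\RR.
\]
Letting $u\to\infty$ shows that ${\rm Re}\,v\ge0$. Liouville's theorem applied
to $e^{-v}$ gives $v\equiv v(0)=1$. Maximizing over $u$ now gives
$({\rm Im}\,a(w))^2\le p({\rm Im}\,w)^2$. An entire function whose imaginary
part is $O(|w|)$ is affine. Therefore $a(w)=\tau w$, with $\tau=\lim\tau_n$ and
$\tau^2\le p$.

We have $\omega_n(y)\to\Phi'(y)$, $\delta_n\sqrt n\to0$, and
$1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. By (\ref{dominate}), we
may pass to the limit in (\ref{inversion}):
\[
\EE e^{iuT_n(\Sigma_n)}\longrightarrow
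\int_\RR e^{-u\tau y-u^2/2}\Phi'(y)\,dy=e^{-u^2(1-\tau^2)/2}.
\]
This proves (\ref{clt}).

For an arbitrary statistic, (\ref{growth}) holds with $p=1$ and $\delta=0$. The
same argument gives $G_u(w)=e^{iu\tau w-u^2/2}$, so $(S,W)$ is Gaussian with
correlation $\tau$. For increasing $T_n$ we finish as in~\cite{Ner,Jan}. The
probability $\PP(T_n(\Sigma_n)\le x)$ lies between the conditional
probabilities of $T_n(\Pi_n)\le x$ given $0<W_n<h$ and given $-h<W_n<0$. Let
$n\to\infty$ and then $h\to0$. Both tend to $\Phi(x/\sqrt{1-\tau^2})$.

(ii) Write $e_n=\EE\varphi_n(T_n(\Sigma_n))$, and define
\[
c_j(L)=\sum_{j'\gamma+l/2=j\gamma}\int_{-y_0}^{y_0}Q_l(y)\Phi'(y)
\int_{-L}^Lg_{j'}(t)R(t-iy)\,dt\,dy.
\]
This number does not depend on $n$. Fix $K$ and $m\ge2$. For large $n$,
Theorem~\ref{main} applies to all $1\le L\le K\log n$. Comparing consecutive
orders in the hypothesis shows that $|g_j(t)|\le n^{o(1)}$ for $|t|\le L$. By
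the formulas of Taylor and Stirling, the expansion of $\omega_n(y)$ truncated
before order $l$ has error $O(e^{-y^2/2}n^{-l/2+o(1)})$ for $|y|\le y_0$.
Insert both expansions into Theorem~\ref{main}, and bound the errors by
Lemma~\ref{norm}. Uniformly for these $L$,
\begin{equation}\label{two}
e_n=\sum_{j<m}c_j(L)n^{-j\gamma}
+O\left(e^{-(1-p)L}+e^{pL}n^{-(m-1)\gamma}\right).
\end{equation}

We next use the fact that $e_n$ does not depend on $L$. For large $L$, take
$n=\lceil e^{L/((m-1)\gamma)}\rceil$ and $L'\in[L,L+1]$. Apply (\ref{two}) with
$L$ and $L'$ at each size $2^ln$, $0\le l<m$; here $K=(m-1)\gamma+1$ suffices.
Subtraction gives
\[
\sum_{j<m}(c_j(L')-c_j(L))\,n^{-j\gamma}\,2^{-lj\gamma}=O(e^{-(1-p)L}),
\qquad 0\le l<m.
\]
The Vandermonde matrix $(2^{-lj\gamma})$ is invertible, so
\[
c_j(L')-c_j(L)=O\left(e^{-(1-p)L+jL/(m-1)}\right).
\]
For a given $j$, choose $m$ with $j/(m-1)\le(1-p)/2$. Summing over unit
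intervals shows that $c_j(L)$ has a limit $c_j$, and that
$c_j(L)=c_j+O(e^{-(1-p)L/2})$.

Now fix the desired order $m$ and take $L=2m\gamma(\log n)/(1-p)$. Use
(\ref{two}) at an order $m'\ge m$ so large that
$e^{pL}n^{-(m'-1)\gamma}\le n^{-m\gamma}$. Replacing each $c_j(L)$ by $c_j$
gives the stated expansion.

If the $g_j$ satisfy the growth bound, Lemma~\ref{contour} applies with $M$
polynomial in $L$. Replacing the inner integral in $c_j(L)$ by $g_{j'}(iy)$
then costs at most a polynomial in $L$ times $e^{-(1-p)L}$. Letting
$L\to\infty$ proves (\ref{coef}). All the estimates depend on the test
functions only through the bounds in the hypotheses, which proves the
uniformity. \qed

\paragraph{Proof of Theorem~\ref{boundary}.}
Lemma~\ref{markov} gives $H_n(p,\delta)$ with $\mathcal G=\sigma(\xi)$.

For (\ref{tv}), take $s=n$ and put $q=\mu(B(\xi))$. By Bayes' formula, the law
of $\xi$ given $N_n=n$ has density
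\[
\ell(\xi)=\frac{\PP(N_n=n\mid\xi)}{\PP(N_n=n)}
\]
with respect to its unconditional law. Let $M(\lambda)$ be the largest point
mass of the Poisson law with mean $\lambda$. By Lemma~\ref{markov},
$\ell\le M(nq)/M(n)$. On each interval $[j,j+1]$,
\[
\lambda M(\lambda)=e^{-\lambda}\lambda^{j+1}/j!,
\]
which is increasing. Hence $q\ell\le1$. The distance between the two laws of
$\xi$ is therefore
\[
\EE[(1-1/\ell)_+\mid N_n=n]\le\EE[1-q\mid N_n=n]
=\PP\{Z_{n+1}\notin B(\Sigma_n)\}.
\]
Since $T$ is a function of $\xi$, (\ref{tv}) follows.

The vector of extreme values ignores the set $B$ of points lying strictly below
the maximum of their cell. Almost surely, $Z_{n+1}\notin B(\Sigma_n)$ means
that $Z_{n+1}$ is the highest point of $\Sigma_{n+1}$ in its cell. At most
$k_n$ points have this property, so exchangeability gives the bound
$k_n/(n+1)$.

Finally, suppose $k_n=O(n)$. Let $f_0=\inf f$, let $|D|$ be the area of $D$,
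and take $0<a<1/2$. A given collection of at least $(1-a)k_n$ cells contains no
point of $\Pi_s$ with ordinate in $[f_0/2,f_0]$ with probability at most
$\exp\{-sf_0/(4|D|)\}$. There are at most $e^{k_nh(a)}$ such collections, where
$h(a)=-a\log a-(1-a)\log(1-a)$. For small $a$, the union bound is exponentially
small in $n$, uniformly for $s\ge n/2$. Outside this event, at least $ak_n$
cells have maximum at least $f_0/2$. Then $\mu(B(\Pi_s))\ge af_0/(2|D|)$, which
proves $(H_p)$. \qed

\paragraph{Proof of Theorem~\ref{geometric}.}
We use the following coupling twice. Suppose that two finite measures on
standard Borel spaces have images, under two measurable maps, which are not
mutually singular. Draw a value from the normalized minimum of the images, and
then draw from the two conditional laws given this value. The resulting pair
has equal images almost surely, and its marginals are absolutely continuous
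with respect to the original measures.

(i) Consider pairs $(\alpha,\beta)$ of random configurations of fixed sizes,
contained in a fixed cube, with absolutely continuous marginals and
$T(\alpha)=T(\beta)$. Let $\Gamma$ be the set of all differences
$|\beta|-|\alpha|$ so obtained. It contains $0$ and is symmetric. It is closed
under addition, because two independent pairs can be placed far apart and $T$
is decomposable. Thus $\Gamma$ is a subgroup of $\mathbb Z$.

If $\Gamma=\mathbb Z$, take a pair with difference $1$ and enlarge its cube by
$\rho+1$ on every side. By decomposability this is a switch, and
Proposition~\ref{switch} gives $(H_p)$.

Otherwise $\Gamma\subset q\mathbb Z$ for some $q\ge2$. Let $\nu_j$ be the law of
$T$ evaluated at $j$ independent standard Gaussian points. If $\nu_j$ and
$\nu_{j'}$ are not mutually singular, the coupling above, conditioned to lie in
a large cube, shows that $j'-j\in\Gamma$. Hence the $q$ measures
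\[
\sum_{j\equiv l\ ({\rm mod}\ q)}2^{-j}\nu_j,\qquad 0\le l<q,
\]
are mutually singular. Disjoint sets carrying them define $\chi$, so $T$
counts.

Conversely, if $T$ counts, take $\varphi_n=\cos(2\pi(\chi-n)/q)$. Its sample
mean is $1$, and its Poisson mean has modulus at most
$\exp\{-s(1-\cos(2\pi/q))\}$. By Theorem~\ref{main} with $L=\log n$, this is
incompatible with $(H_p)$.

(ii) Fix a cube $Q$ and put $\zeta=\mathcal P\cap Q$. Let $S(\zeta)$ be the set
of $x\in Q$ for which the cost $T(\zeta\cup A\cup\{x\})-T(\zeta\cup A)$ is the
same for all finite $A$ outside $Q$. This condition on $(\zeta,x)$ is
coanalytic, hence measurable after completion. Let $\lambda_\zeta$ be the image
of Lebesgue measure on $S(\zeta)$ under the cost. The set $S(\zeta)$ contains
every $x$ whose ball of stabilization lies in $Q$. So, for large $Q$, with
positive probability $\lambda_\zeta$ has an atom at $0$ or a nonzero absolutely
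continuous part.

In the first case, take $x$ uniform on $Q$ and condition $(\zeta,x)$ on
$x\in S(\zeta)$ and zero cost. Then $(\zeta,\zeta\cup\{x\})$ is a switch.

In the second case, the density of the absolutely continuous part is a random
element of $L^1(\RR)$. Choose $g\ne0$ in the support of its law, and a point
$v$ in the essential support of $g$. The convolution $g*g$ is lower
semicontinuous and nonzero, so it is positive on an interval $(a,a')$. Thus
$g^{*2j}$ is positive on $(ja,ja')$, and $g^{*(2j+1)}$ is positive on
$(ja+v,ja'+v)$. Choose $j$ so that these intervals overlap.

Such an overlap persists under small $L^1$ changes of the factors. Hence, for
independent copies $\zeta_1,\dots,\zeta_{4j+1}$, with positive probability the
measures
\[
\lambda_{\zeta_1}*\cdots*\lambda_{\zeta_{2j}}
\quad\mbox{and}\quad
\lambda_{\zeta_{2j+1}}*\cdots*\lambda_{\zeta_{4j+1}}
\]
are not mutually singular. Condition on this event. Given the $\zeta_l$, the
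coupling provides points $x_l\in S(\zeta_l)$ such that the first $2j$ and the
last $2j+1$ have equal total cost, and each group has an absolutely continuous
law.

Place the $\zeta_l$, with their points $x_l$, in disjoint translates of $Q$.
Form $\alpha$ by adding the first group of points to the union of the
$\zeta_l$, and $\beta$ by adding the second group. The cost of each point is
unaffected by anything outside its own cube. Therefore $(\alpha,\beta)$ is a
switch in any cube containing all the translates, and Proposition~\ref{switch}
completes the proof. \qed

\end{document}
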